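# Safe Time Intervals versus State-Feedback Scheduling in Constrained Linear Networked Control Systems: A Sharp Threshold at One Third

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained plants that share a network can be kept safe by giving each plant a safe time interval and finding a schedule that meets these deadlines. We determine how much this method loses against schedulers that observe all states. We consider decoupled linear plants of order at most $n$ that start at the origin, with symmetric compact convex constraint and disturbance sets and arbitrary deterministic local controllers. Suppose that some design is safe on $m$ lossless channels. If the disturbances are scaled by any fixed $\lambda<1/3$, then safe time intervals and a periodic schedule suffice on $O(n^2\log^2 2n)\,m$ channels, whatever the plants and their number. For every fixed $\lambda\in(1/3,1]$, there are networks in which every offline schedule needs exponentially many times more channels in $n$. If no channel may be added, safe time intervals lose a factor of at most $257n$ in disturbance size, for arbitrary connection patterns and acknowledged packet losses. This linear order is optimal.

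## I. Introduction

When many feedback loops are closed over one network, only a few can be updated at a time. If the plants have hard state and input constraints, safety depends on the controllers and the scheduler together.

Bahraini, Zanon, Falcone and Colombo [1] separate the two designs. They use robust invariance to assign each agent a *safe time interval*, a number of steps within which it must be reconnected. What remains is a combinatorial problem. On one channel it is the pinwheel problem [2], and on several it is the windows scheduling problem [3]. It is NP-hard [4], but has strong sufficient conditions, such as Kawamura's density bound of $5/6$ for one channel [5]. Controllers that enlarge the safe time intervals are designed in [6].

These works give sufficient conditions for safety. They do not say what an unschedulable list of intervals implies about the network itself. The online scheduler of [1] shifts a feasible offline schedule, so it does not apply when no such schedule exists. A scheduler that watches the states might nevertheless succeed with far fewer channels.

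Converse results are known for quadratic criteria. Mirkin [7] characterizes the $H_2$ and $H_\infty$ performance attainable under intermittent sampling. Antunes and Hespanha show that the optimal $h_\infty$ norm depends only on the longest sampling interval [8]. They also show that, under mild assumptions, event-triggered control cannot improve both the gain and the rate of periodic control [9]. Those arguments use Riccati equations and do not cover constraints that must hold at every step.

In this paper we prove a converse for hard constraints. We treat decoupled linear plants of order at most $n$, with zero initial state and symmetric compact convex sets. Each deterministic controller sees only its own connections. Suppose that any design is safe, and scale the disturbances by $\lambda$.

- On lossless channels, $\lambda=1/3$ is a sharp threshold. Below it, safe time intervals need only polynomially many times more channels (Theorem 3). Above it, every offline schedule may need exponentially many times more (Theorem 4).
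- On the same network, with any connection patterns and acknowledged losses, safe time intervals work for $\lambda=1/(257n)$ (Theorem 2). In general they fail for $\lambda>1/\lfloor n/2\rfloor$ (Example 1).

The upper bounds do not depend on the number of agents, the time constants of the plants, or the lengths of the intervals. They are existence results, and we make no claim about computing the controllers efficiently.

Our controller borrows two ideas: control with a guide and extremal aiming [10], and the determinant potential of online regression [11]. The main new step is a volume inequality (Lemma 1). It gives a determinant bound that depends only on $n$ and the horizon, even for unstable or very slow plants.

Section II states the problem and Section III collects the tools. Section IV constructs designs based on safe time intervals. Section V proves the exponential advantage of online scheduling.

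## II. Problem Statement

### A. Problem Formulation

Agent $i\in\{1,\dots,q\}$ obeys

$$x_i(t+1)=A_ix_i(t)+B_iu_i(t)+E_iv_i(t),\qquad x_i(0)=0. \tag{1}$$

It has an admissible set $\mathcal A_i$ of pairs $(x_i,u_i)$ and a disturbance set $\mathcal V_i$. The following assumption holds throughout.

**Assumption 1.** Each state has dimension at most $n$. The sets $\mathcal A_i$ and $\mathcal V_i$ are compact, convex and symmetric about the origin, and have nonempty interior.

At each time $t\ge1$ the scheduler selects a set $C(t)$ from a given family of *connection patterns*. A set $Z(t)$ of agents lose their packets, where the sequence $Z$ belongs to a given nonempty family. Agent $i$ is *connected* at $t$ if $i\in C(t)\setminus Z(t)$. Every agent counts as connected at time $0$. In a *lossless $m$-channel network*, $Z(t)$ is empty and every set of at most $m$ agents is a pattern.

A *design* consists of the following deterministic maps.

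- The scheduler chooses $C(t)$ from the past losses and the past disturbances of all agents. In particular, it knows every current state.
- Controller $i$ is located at its actuator. It chooses $u_i(t)$ from its own connection times up to $t$ and from $v_i(0),\dots,v_i(s-1)$, where $s\le t$ is its latest connection.

On a lossless network, a design is *offline* if $C$ is a fixed sequence. A design is *safe at level $\lambda$* if $(x_i(t),u_i(t))\in\mathcal A_i$ for all $i$ and $t$, all allowed losses, and all disturbances with $v_i(t)\in\lambda\mathcal V_i$.

**Remark 1.** It is enough to transmit the current state. At each connection, the controller can choose allowed disturbances that explain the new measurement and treat them as the true ones. At any time, the state and input are then those produced by the chosen disturbances up to the latest connection and the true ones afterwards.

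### B. Designs Based on Safe Time Intervals

An agent has *gaps at most $\alpha$* if every $\alpha$ consecutive times include a connection. The value $\alpha=\infty$ imposes no requirement.

**Definition 1 (Safe time interval).** The number $\alpha$ is a *safe time interval at level $\lambda$* if one controller keeps the agent admissible for all disturbances in $\lambda\mathcal V$ and all connection sequences with gaps at most $\alpha$.

The intervals computed in [1] for a given controller have this property. Here the controller may be chosen freely.

**Definition 2 (Interval design).** An *interval design at level $\lambda$* consists of safe time intervals $\alpha_i$ at that level, their controllers, and a scheduler that guarantees gaps at most $\alpha_i$ using only the past losses.

**Problem 1.** Suppose that some design is safe at level $1$. At which levels, and with how many channels, must an interval design exist?

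## III. Mathematical Background

### A. Paths and Survivable Gaps

Fix an agent and drop its index. Write $\|(x,u)\|$ and $\|v\|$ for the norms with unit balls $\mathcal A$ and $\mathcal V$.

A *path* is a sequence $z(t)=(x(t),u(t),v(t))$, $t\ge0$, that obeys the dynamics in (1) from any initial state. We write $z^x,z^u,z^v$ for its components and put

$$|z(t)|=\max\{\|(x(t),u(t))\|,\ \|v(t)\|\}.$$

Paths form a vector space. A *unit path* has $|z(t)|\le1$ for all $t$. The unit paths form a compact set under pointwise convergence. A path *starts from rest at $s$* if it vanishes before $s$ and $x(s)=0$. If $s$ is not mentioned, it is $0$.

**Definition 3 (Survivable gap).** An integer $g\ge0$ is *survivable* if every $w\in\mathcal V^g$ has a *survivor*. This is a unit path from rest with $u(t)=0$ and $v(t)=w(t)$ for $t<g$, and $v(t)=0$ for $t\ge g$. We write $g_i$ for the supremum of the survivable gaps of agent $i$.

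Thus $g_i$ describes a single interruption, starting at the origin and followed by no further disturbance. Shorter disturbance words are padded with zeros. If $g_i=\infty$, the zero input is safe without any connection, so such agents can be ignored.

For the other agents we restrict the state to the reachable subspace of $(A,[B\ E])$. This subspace is nonzero and contains every path from rest. We may therefore assume that the pair is reachable. Then every state can be steered to zero by inputs and disturbances that depend linearly on it.

### B. Known Results

We use three published facts.

*Cyclic schedules* [1, Theorem 4]. If a sequence of connection patterns gives each agent $i$ gaps at most $\alpha_i$, then some periodic sequence does.

*John's theorem* [12]. Let $\mathcal K\subset\mathbb R^n$ be a symmetric convex body. There are finitely many $\xi_i\in\mathcal K$ and weights $\pi_i>0$, with $\sum_i\pi_i=n$, such that $G_0=\sum_i\pi_i\xi_i\xi_i^\top$ is positive definite and $\xi^\top G_0^{-1}\xi\le1$ for all $\xi\in\mathcal K$.

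*Hoeffding's inequality* [13]. The mean of $k$ independent centered random variables in $[-1,1]$ exceeds $\theta$ in absolute value with probability at most $2e^{-k\theta^2/2}$.

## IV. Main Results: Offline Scheduling

We first show that a safe design always yields a schedule with deadlines $g_i$. We then build controllers that tolerate such gaps when they recur forever.

### A. Deadlines Imposed by Safety

**Theorem 1.** Suppose that some design is safe at level $1$. Then:

1. Each agent has a controller that is safe at level $1$ under permanent connection.
2. Each $g_i\ge1$, and some scheduler that uses only the past losses guarantees gaps at most $g_i$ for all agents.

*Proof.* For 1), fix an allowed loss sequence, set the other agents' disturbances to zero, and simulate the design. The resulting input $u_i(t)$ is a function of $v_i(0),\dots,v_i(t-1)$, and it is safe.

For 2), consider an agent with $g=g_i<\infty$ at a connection time $s$. Its history determines the inputs $\bar u(s),\dots,\bar u(s+g)$ that it will apply if it is not connected at $s+1,\dots,s+g$.

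Call $w\in\mathcal V^{g+1}$ *harmless* if some unit path from $x(s)$ begins with these inputs and the disturbances $w$, and has no disturbance afterwards. If $w$ and $-w$ are both harmless, half the difference of their paths is a survivor for $w$. Since $g+1$ is not survivable, some $w$ is not harmless. Choose one as a function of the history, and apply it until the next connection.

Suppose that no connection occurs at $s+1,\dots,s+g$. Set the later disturbances to zero. Safety then shows that $w$ is harmless, a contradiction. Hence $g\ge1$, and the next connection comes within $g$ steps.

Generate the disturbances of all agents by this rule. They are causal functions of the losses. Feeding them to the given scheduler defines the required scheduler. ∎

### B. Online Cancellation of Paths

In this subsection $n$ is the dimension of the reachable state space. We fix integers $h\ge1$ and $N\ge4n$. For $W\succ0$, put $\|x\|_W^2=x^\top W^{-1}x$.

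The first lemma provides an ellipsoid of states that can be removed cheaply. Adding $N$ reachable directions enlarges its volume only moderately.

**Lemma 1 (Volume inequality).** There is a matrix $W_0\succ0$ with the following properties.

(a) Every $x$ is the initial state of a path with

$$|z(t)|\le\sqrt N\,\|x\|_{W_0}\,2^{-\lfloor t/(Nh)\rfloor}\quad\text{for all }t.$$

(b) If $d_1,\dots,d_N$ are the states at time $Nh$ of unit paths from rest, then

$$\det\Big(W_0+\sum_{k=1}^N d_kd_k^\top\Big)\le(9+N/n)^n\det W_0.$$

*Proof.* We begin by constructing a linear way to continue any state for $Nh$ steps.

Let $\mathcal K$ be the set of initial states of unit paths. By compactness and reachability, it is a symmetric convex body. Take $\xi_i,\pi_i,G_0$ from John's theorem. Choose a unit path $z_i$ from $\xi_i$, and let $\xi_{il}$ be its state at time $lNh$. Define

$$G=\sum_{l\ge0}\sum_i2^{-l}\pi_i\,\xi_{il}\xi_{il}^\top\succeq G_0.$$

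Choose coordinates in which $G=I$, and let $|\cdot|_2$ be the Euclidean norm. Then $|\xi|_2\le1$ on $\mathcal K$.

Given $x$, put $\gamma_{il}=2^{-l}\pi_i\,\xi_{il}^\top x$. The path $\sum\gamma_{il}\,z_i(\cdot+lNh)$ starts at $x$. By Cauchy–Schwarz, its size is at most $\sum|\gamma_{il}|\le\sqrt{2n}\,|x|_2$. Its state at time $Nh$ is $\Phi x:=\sum\gamma_{il}\,\xi_{i,l+1}$. Since $\sum2^{-l}\pi_i\,\xi_{i,l+1}\xi_{i,l+1}^\top\preceq2I$, Cauchy–Schwarz also gives $\Phi\Phi^\top\preceq2I$.

Let $\mathcal S$ be the set of initial states of paths with $|z(t)|\le\sqrt N\,2^{-\lfloor t/(Nh)\rfloor}$ for all $t$. It is a compact neighborhood of zero. Among the matrices $0\preceq W\preceq I$ whose ellipsoid $\{W^{1/2}x:|x|_2\le1\}$ lies in $\mathcal S$, choose $W_0$ with maximal determinant. Then $W_0\succ0$, and (a) follows by scaling.

To prove (b), put $W=W_0+\sum d_kd_k^\top$ and

$$W'=(I+4\Phi^\top W^{-1}\Phi)^{-1}\preceq I.$$

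We claim that the ellipsoid of $W'$ lies in $\mathcal S$. Take $x$ in it and put $s=\|\Phi x\|_W$, so that $|x|_2^2+4s^2\le1$. With $c_k=d_k^\top W^{-1}\Phi x$ and $r=W_0W^{-1}\Phi x$, we have

$$\Phi x=\sum_kc_kd_k+r,\qquad \sum_kc_k^2+\|r\|_{W_0}^2=s^2.$$

Follow the path from $x$ to $\Phi x$, and for each $k$ subtract $c_k$ times the unit path leading to $d_k$. Before time $Nh$, the result has size at most

$$\sqrt{2n}\,|x|_2+\sqrt N\,s\le\sqrt N\big(|x|_2/\sqrt2+s\big)\le\sqrt N.$$

At time $Nh$ its state is $r$, with $\|r\|_{W_0}\le1/2$. Continuing by (a) shows that $x\in\mathcal S$, which proves the claim.

By maximality and $\Phi\Phi^\top\preceq2I$,

$$\det W_0\ge\det W'\ge\frac1{\det(I+8W^{-1})}=\frac{\det W}{\det(W+8I)}.$$

Each $d_k$ lies in $\mathcal K$, so $\operatorname{tr}(W+8I)\le9n+N$. The arithmetic–geometric mean inequality gives (b). ∎

Now divide time into *blocks* $[jh,(j+1)h)$. An opponent starts a new path in every block, and we learn it only when the block ends. We split each such path among $N$ *accounts*. Account $T$ is *open* before time $Th$ and *closed* afterwards. While it is open, we steer its state at time $Th$ toward zero.

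Fix $\sigma\in(0,1]$ and define

$$\Lambda=n\ln\frac{9+N/n}{\sigma^2},\qquad \eta=\min\Big\{\frac2{\sqrt N},\ \frac{4\sqrt\Lambda}N\Big\}. \tag{2}$$

Let $\mathcal Y$ be a nonempty compact symmetric set of unit paths from rest. Let $\mathcal Y_j$ be the same set delayed by $jh$.

**Lemma 2 (Cancellation).** Suppose that $\Lambda\le N\ln2$. There are numbers $a_k,\rho_k\ge0$, $1\le k\le N$, with $\sum a_k=1$ and $\sum\rho_k\le\Lambda$, such that the following holds. From any sequence $y_j\in\mathcal Y_j$, $j\ge0$, one can construct paths $z_T$ from rest, $T\ge1$, with these properties.

(a) Before time $Th$,

$$z_T=\sum_{k=1}^{\min(N,T)}\big(a_ky_{T-k}+a_ky'_{Tk}+c_{Tk}y''_{Tk}\big), \tag{3}$$

where $y'_{Tk},y''_{Tk}\in\mathcal Y_{T-k}$, $\sum_kc_{Tk}^2\le\eta^2$, and $|c_{Tk}|\le\eta\sqrt{\rho_k}$.

(b) At every time $t$, the closed accounts satisfy $\sum_{Th\le t}|z_T(t)|\le2\sigma\eta N^{3/2}$.

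(c) On block $j$, the path $p=\sum_Tz_T-\sum_iy_i$ depends only on $y_0,\dots,y_{j-1}$.

*Proof.* Let $D_k$ be the set of states at time $kh$ of paths in $\mathcal Y$. Put $Q_0=\sigma^2W_0$. For $k=1,\dots,N$, choose $d_k\in D_k$ to maximize $\|d\|_{Q_{k-1}}$, call the maximum $\ell_k$, and put $Q_k=Q_{k-1}+d_kd_k^\top$.

After a delay, each $d_k$ is reached at time $Nh$. Lemma 1(b) and $Q_0\preceq W_0$ therefore give

$$\prod_k(1+\ell_k^2)=\frac{\det Q_N}{\det Q_0}\le e^\Lambda.$$

Put $b_k=1/(1+\ell_k^2)$, $\rho_k=1-b_k$ and $a_k=b_k/\sum_lb_l$. Since $\rho_k\le\ln(1+\ell_k^2)$, we have $\sum\rho_k\le\Lambda$. By the arithmetic–geometric mean inequality, $\sum b_k\ge Ne^{-\Lambda/N}\ge N/2$. Using $b_k\rho_k\le\min\{1/4,\rho_k\}$, we obtain

$$4\sum_ka_k^2\ell_k^2\le\frac{16}{N^2}\sum_kb_k\rho_k\le\eta^2. \tag{4}$$

Fix $T$. We choose the terms of (3) in order of decreasing $k$. Let $X_k$ be the state at time $Th$ of the sum of the terms with index greater than $k$. Initially it is zero. Put

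$$c_{Tk}=d_k^\top Q_k^{-1}X_k,\qquad X'=X_k-c_{Tk}d_k=Q_{k-1}Q_k^{-1}X_k.$$

Then $\|X_k\|_{Q_k}^2=c_{Tk}^2+\|X'\|_{Q_{k-1}}^2$. Choose $d^*\in D_k$ to maximize $X'^\top Q_{k-1}^{-1}d^*$. Let $y'_{Tk}$ and $y''_{Tk}$ have states $-d^*$ and $-d_k$ at time $Th$. These choices use only the $y_j$ with $j<T-k$.

If $d\in D_k$ is the state of $y_{T-k}$ at time $Th$, then $X_{k-1}=X'+a_k(d-d^*)$. The choice of $d^*$ makes the cross term nonpositive, so

$$\|X_{k-1}\|_{Q_{k-1}}^2\le\|X_k\|_{Q_k}^2-c_{Tk}^2+4a_k^2\ell_k^2.$$

By (4), $\sum_kc_{Tk}^2\le\eta^2$ and $\|X_k\|_{Q_k}\le\eta$ for every $k$. Since $\|d_k\|_{Q_k}^2=\rho_k$, we also have $|c_{Tk}|\le\eta\sqrt{\rho_k}$. This proves (a).

At time $Th$, continue $z_T$ from $X_0$ by Lemma 1(a). As $\|X_0\|_{W_0}\le\sigma\eta$, its size at time $t$ is at most $\sigma\eta\sqrt N\,2^{-\lfloor(t-Th)/(Nh)\rfloor}$. Each exponent occurs for at most $N$ accounts, which proves (b).

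On block $j$, the path $y_j$ enters accounts $j+1,\dots,j+N$ with weights that sum to one. It therefore cancels in $p$. Every other term that is nonzero on this block is determined by $y_0,\dots,y_{j-1}$. This proves (c). ∎

The paths in Lemma 2 use disturbances as well as inputs. The next lemma turns them into a physical controller.

**Lemma 3 (Guide).** Suppose that the agent can be kept safe at level $1$ under permanent connection. Suppose also that, for all disturbances $v$ in $\mathcal V$ and all connection sequences with gaps at most $\alpha$, there is a path $e$ from rest such that:

- the controller can compute $e^u(t)$ and $\hat v(t)=v(t)-e^v(t)$ at time $t$;
- $\|(e^x(t),e^u(t))\|\le\kappa_1$ and $\|\hat v(t)\|\le\kappa_2$ for all $t$, where $\kappa_2>0$.

Then $\alpha$ is a safe time interval at level $1/(\kappa_1+\kappa_2)$.

*Proof.* Simulate the permanently connected controller with disturbance $\hat v/\kappa_2$, and multiply the resulting path by $\kappa_2$. Call this path $\hat z$, and apply $u=\hat z^u+e^u$. The path $\hat z+e$ starts from rest and has input $u$ and disturbance $v$, so it is the true trajectory. It satisfies $\|(x,u)\|\le\kappa_1+\kappa_2$. Rescaling the controller gives the claim. ∎

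### C. Solution of Problem 1 on the Same Network

**Theorem 2.** Consider any connection patterns and any family of losses. If some design is safe at level $1$, then the same network has an interval design at level $1/(257n)$, with $\alpha_i=g_i$. On a lossless network its schedule can be taken periodic.

*Proof.* By Theorem 1 and the existence of cyclic schedules, it suffices to show that $g=g_i<\infty$ is a safe time interval at this level.

Take a connection sequence with gaps at most $g$. Put $s_0=0$, and let $s_{b+1}$ be the last connection in $(s_b,s_b+g]$. Then $s_{b+2}>s_b+g$.

Let $\zeta_b$ be a survivor for the disturbances on $[s_b,s_{b+1})$, delayed to start at $s_b$. The controller knows $\zeta_b$ at time $s_b+g$, and its input is zero before then. Thus the input of $\sum_b\zeta_b$ is computable causally. Its disturbance is $v$.

Let $Y_j$ be the sum of the $\zeta_b$ with $s_b\in[jg,(j+1)g)$. There are at most two of them. Hence $Y_j/2$ is a unit path from rest at $jg$, and it is known by time $(j+2)g$.

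Use Lemma 2 with $h=2g$, $N=4n$, $\sigma=1$, and $\mathcal Y$ the set of all unit paths from rest. Its hypothesis holds because $13^n\le2^N$. Apply it once to $(Y_{2j}/2)_j$, and once to $(Y_{2j+1}/2)_j$ with the time origin moved to $g$.

In each application an open account has size at most $2+\eta\sqrt N\le4$, and at most $N$ open accounts are nonzero. The closed accounts contribute at most $4N$. The sum of all accounts therefore has size at most $8N$.

Let $e$ be twice the sum of all accounts of both applications. Then $|e(t)|\le32N=128n$. By Lemma 2(c), $e-\sum_b\zeta_b$ is computable causally. Hence so are $e^u$ and $v-e^v$. Lemma 3 applies with $\kappa_1=128n$ and $\kappa_2=128n+1$. ∎

The factor $n$ cannot be removed.

**Example 1.** Let $n\ge2$, and let two agents with scalar disturbances in $[-1,1]$ share one lossless channel. Agent 1 has state $(\chi_1,\dots,\chi_n)$ and dynamics

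$$\chi_1^+=v,\qquad\chi_2^+=\chi_1-u,\qquad\chi_{k+1}^+=\chi_k\quad(2\le k<n).$$

Its constraints are $|\chi_1|\le1$, $|u|\le1$ and $\sum_{k\ge2}|\chi_k|\le1$. Agent 2 is the integrator $x^+=x+u+v$, with $|x|,|u|\le n$.

Connect agent 2 at multiples of $n$, and agent 1 at all other times. When connected, they apply $u=-x$ and $u=\chi_1$, respectively. Otherwise they apply zero. At most one of $\chi_2,\dots,\chi_n$ is nonzero at any time, and this design is safe at level $1$.

In an interval design at any level $\lambda>0$, agent 2 must be connected at some positive time. Hence $\alpha_1\ge2$, and agent 1 must tolerate being connected only at even times. At odd $t$, its input does not depend on $\chi_1(t)=v(t-1)$. One of the choices $v(t-1)=\pm\lambda$ then makes $|\chi_1(t)-u(t)|\ge\lambda$. Some $n-1$ consecutive times include $\lfloor n/2\rfloor$ odd ones, so $\lambda\le1/\lfloor n/2\rfloor$.

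### D. Solution of Problem 1 in the $m$-Channel Case

With more channels, the loss in disturbance size becomes an absolute constant. The reason is that a whole account then fits inside one survivable gap.

**Theorem 3.** For every $\lambda\in(0,1/3)$ there is a constant $c_\lambda$ with the following property. If some design is safe at level $1$ on a lossless $m$-channel network, then there is an interval design at level $\lambda$, with a periodic schedule, on at most

$$c_\lambda\,n^2\ln^2(2n)\;m$$

channels.

*Proof.* Put $N=\lceil c\,n^2\ln^2(2n)\rceil$ and $\sigma=1/N$, where $c$ is large. For every state dimension up to $n$, definition (2) gives $\Lambda\le4n\ln N$. Hence

$$\theta=\frac{4\Lambda}{\sqrt N},\qquad\theta'=16\sqrt{\frac\Lambda N}$$

tend to zero as $c\to\infty$, uniformly in $n$. Choose $c$ so that $N\ge4n$, $\Lambda\le N\ln2$ and $3+2\theta+2\theta'\le1/\lambda$.

We claim that, for $g=g_i<\infty$, the number $\alpha=\max\{1,\lfloor g/(2N)\rfloor\}$ is a safe time interval at level $\lambda$. For $\alpha=1$ this follows from Theorem 1. Otherwise put $h=2\alpha$, so that $Nh\le g$.

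Let $\mathcal Y$ consist of the unit paths from rest that have zero input before time $g$ and zero disturbance from time $\alpha$ on. It contains a survivor for every word in $\mathcal V^\alpha$.

Let $\zeta_j$ be such a survivor for the disturbances on $[j\alpha,(j+1)\alpha)$, delayed to start at $j\alpha$. With gaps at most $\alpha$, it is known by time $(j+2)\alpha$, and its input is zero until then. Apply Lemma 2 to $(\zeta_{2j})_j$, and to $(\zeta_{2j+1})_j$ with the time origin moved to $\alpha$. Let $e$ be the sum of all accounts. As in Theorem 2, $e^u$ and $v-e^v$ are computable causally.

By Lemma 2(b), the closed accounts of the two applications together have size at most $4\sigma\eta N^{3/2}\le\theta'$. By Lemma 2(a),

$$\sum_k\sup_T|c_{Tk}|\le\eta\sum_k\sqrt{\rho_k}\le\eta\sqrt{N\Lambda}\le\theta. \tag{5}$$

Fix a time $t$, and let $o$ be the sum of the accounts that are open at $t$. Up to time $t$, it is a sum of terms of the form (3). All of them start from rest later than $t-Nh\ge t-g$. Thus $o$ has zero input up to time $t$.

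At any time $t'\le t$, only terms that start at the multiple of $\alpha$ in $(t'-\alpha,t']$ contribute to $o^v(t')$. For each $k$, at most one account contains such terms with index $k$. By (5), $\|o^v(t')\|\le2+\theta$.

So $o$ is the zero-input response, over fewer than $g$ steps, to disturbances of size at most $2+\theta$. Since $g$ is survivable, $\|(o^x(t),0)\|\le2+\theta$. Therefore

$$\|(e^x(t),e^u(t))\|\le2+\theta+\theta'.$$

At time $t$ itself, all $N$ accounts that share the current survivor are open. Its shares add up to $v(t)$, so

$$\|v(t)-e^v(t)\|\le1+\theta+\theta'.$$

Lemma 3 now proves the claim.

It remains to schedule. Theorem 1 gives an $m$-channel schedule with gaps at most $g_i$. Merge each group of $4N$ consecutive steps into one step. The result uses at most $4Nm$ channels and has gaps at most $\lceil g_i/(4N)\rceil\le\alpha_i$. It can be replaced by a periodic schedule. ∎

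**Remark 2.** The factor $3$ has three sources. One unit is spent on the guide, one on the recent disturbances, and one on the terms that cancel them. The next section shows that no offline design with polynomial overhead avoids this total.

## V. Main Results: Online Scheduling

**Theorem 4.** For every $\lambda\in(1/3,1]$ there is $c>0$ such that, for all sufficiently large $n$, there is a finite set of agents satisfying Assumption 1 with the following properties.

1. Some design is safe at level $1$ on two lossless channels.
2. Every offline design that is safe at level $\lambda$ uses at least $e^{cn}$ channels.

Each agent has slowly varying outputs that are rarely large. An online scheduler serves the agent only when one of them is large. Without timely measurements, the controller must either let these outputs add up, or oppose their cause and risk a sudden reversal of the disturbance.

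*Proof.* Choose $\gamma\in(0,1/4]$ with $(1+\gamma)/\lambda\le3-5\gamma$, and put

$$S=\lceil3/\gamma\rceil,\qquad M=\lceil3(S+1)/\gamma\rceil,\qquad k=\lfloor n/(4S+2)\rfloor.$$

Let $p_1,\dots,p_k$ be the first $k$ primes, and let $P$ be their product.

*Step 1: The agents.* An agent has an integer parameter $D\ge1$. Put $H_0=MD$ and, for $l=1,\dots,S+1$,

$$T_l=4M^2H_{l-1},\qquad H_l=4MPT_l,\qquad\omega_{lj}=e^{2\pi\mathrm i/(p_jT_l)}.$$

For $j=1,\dots,k$, the agent has complex states with dynamics

$$\begin{aligned}
f_{lj}^+&=(1-1/H_0)f_{lj}+v_{lj}/H_0+u_{lj}, && 1\le l\le S,\\
r_{lj}^+&=(1-1/H_l)r_{lj}+f_{lj}/H_l, && 1\le l\le S,\\
r_{lj}^+&=(1-1/H_l)r_{lj}+v_{lj}/H_l, && l=S+1.
\end{aligned}$$

The disturbance set is given by $|v_{lj}|\le1$. Define

$$\|f\|=\max_{l,j}|f_{lj}|,\qquad\psi_l(t)=\Big|\frac1k\sum_j\operatorname{Re}\big(\omega_{lj}^t\,r_{lj}(t)\big)\Big|.$$

The constraints are $|r_{lj}|\le1$, $|u_{lj}|\le1$ and

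$$\|f\|+\sum_{l=1}^{S+1}\psi_l\le1+\gamma. \tag{6}$$

Multiplying every variable with index $lj$ by $\omega_{lj}^t$ makes both the dynamics and the sets time invariant. This gives an agent of the form (1) that satisfies Assumption 1, with real order $2k(2S+1)\le n$. We keep the coordinates above.

If the states $r_{lj}$ and the signals driving them have modulus at most $1$, then

$$|r_{lj}(t+1)-r_{lj}(t)|\le2/H_l,\qquad|\psi_l(t+1)-\psi_l(t)|\le4/T_l. \tag{7}$$

Put

$$\nu=2(S+1)e^{-k/(8M^2)},\qquad J=\lfloor1/\nu\rfloor.$$

The network has $J$ classes. Class $b$ consists of $D_b$ agents with parameter $D_b$. Here $D_1=1$, and $D_{b+1}$ is the value of $H_{S+1}$ for class $b$.

*Step 2: The online design.* When connected, an agent applies $u_{lj}=-(1-1/H_0)f_{lj}$. Otherwise it applies zero. Under any schedule, all states and inputs then have modulus at most $1$, so (7) holds.

Divide the agent's time into *frames* $[iD,(i+1)D)$. At the start of a frame, the scheduler records a *request* if $\psi_l>1/M$ for some $l$. The two channels serve pending requests, lowest class first.

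Requests are rare. Consider an interval of length $PT_l$ that begins at a multiple $t_0$ of $PT_l$. By (7), freezing $r_{lj}$ at its value at $t_0$ changes $\psi_l$ by at most $1/(2M)$ on this interval.

Fix $0\le a<T_l$, and let $t=t_0+a+sT_l$ with $s$ uniform in $\{0,\dots,P-1\}$. By the Chinese remainder theorem, the $k$ variables $\operatorname{Re}(\omega_{lj}^tr_{lj}(t_0))$ are independent. They are centered and lie in $[-1,1]$. By Hoeffding's inequality, $\psi_l(t)>1/M$ for at most a fraction $2e^{-k/(8M^2)}$ of the values of $s$.

Now $D$ divides $T_l$, and $PT_l$ divides $H_{S+1}$. Summing over $l$, at most a fraction $\nu$ of the frames in any interval $[iH_{S+1},(i+1)H_{S+1})$ carry a request.

During one frame of class $b$, that class therefore makes at most $D_b$ requests, and each lower class makes at most $\nu D_b$. The total is less than $2D_b$. If a request of class $b$ stayed unserved throughout its frame, all $2D_b$ slots would go to classes at most $b$. Since frames are nested, induction on the class and on time shows that every request is served within its frame.

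*Step 3: Safety of the online design.* Only (6) remains to be checked. If $\psi_l(t)\le2/M$ for all $l$, it follows from $\|f\|\le1$ and the choice of $M$.

Otherwise, let $l$ be the largest index with $\psi_l(t)>2/M$. By (7), $\psi_l>1/M$ throughout $[t-MH_{l-1},t]$. This interval contains only positive times, since $\psi_l(0)=0$. The agent makes a request in every frame that starts in it.

After the first $2D$ steps of the interval, the previous connection is always at most $2D$ steps old. Hence $\|f\|\le2D/H_0=2/M$ from then until $t$. For $l'<l$ this gives

$$|r_{l'j}(t)|\le2/M+e^{-(M-1)}\le3/M.$$

As $\psi_l\le1$, the left side of (6) is at most $1+(3S+2)/M\le1+\gamma$. This proves 1).

*Step 4: Offline designs.* Take an offline design that is safe at level $\lambda$, and fix an agent. After rescaling its controller, all disturbances with $|v_{lj}|\le1$ satisfy

$$\|f\|+\sum_l\psi_l\le3-5\gamma. \tag{8}$$

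Call a time $t$ *exposed* if the agent has no connection in $(t-MH_0,t]$.

Fix a large time $\tau$, apply the constant disturbances $v_{lj}=\omega_{lj}^{-\tau}$, and put $L=MH_S$. The states $r_{S+1,j}$ are not affected by the input, and $\psi_{S+1}(\tau)\to1$ as $\tau\to\infty$. By (7), for all large $\tau$,

$$\psi_{S+1}(t)\ge1-\gamma\qquad\text{for }t\in[\tau-L,\tau].$$

Let $t$ be an exposed time in this interval, and let $l\le S$. Write

$$f_{lj}(t)=f^0+\kappa\,\omega_{lj}^{-\tau},\qquad\kappa=1-(1-1/H_0)^{MH_0}\ge1-\gamma.$$

The second term is the contribution of the last $MH_0$ disturbances. We may replace these disturbances by any constant of modulus one. This changes neither the inputs up to time $t$, nor $f^0$, nor $\psi_{S+1}$. Aligning the constant with $f^0$ and using (8) gives

$$|f^0|+\kappa+1-\gamma\le3-5\gamma.$$

Hence $|f^0|\le1-3\gamma$. For the original disturbances it follows that

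$$\operatorname{Re}\big(\omega_{lj}^\tau f_{lj}(t)\big)\ge\kappa-|f^0|\ge2\gamma. \tag{9}$$

At every other time, (8) bounds this real part below by $-3$.

Put $\mu_l(s)=(1-1/H_l)^{s-1}/H_l$ for $s\ge1$. These weights sum to one, and $r_{lj}(\tau)=\sum_s\mu_l(s)f_{lj}(\tau-s)$, with $f=0$ at negative times. The indices $s>L$ have total weight at most $e^{-M}$.

Let $\beta_l(\tau)$ be the total weight of the $s\le L$ for which $\tau-s$ is not exposed. By (9),

$$\psi_l(\tau)\ge2\gamma-4\big(\beta_l(\tau)+e^{-M}\big).$$

Sum over $l\le S$, and use (8), $2\gamma S\ge6$ and $4Se^{-M}\le1$. This gives $\sum_{l\le S}\beta_l(\tau)\ge1/2$ for all large $\tau$.

The schedule does not depend on the disturbances, so we may average this inequality over $\tau$. The times that are not exposed then have lower density at least $1/(2S)$. Each connection accounts for at most $MH_0=M^2D$ such times. The agent's connections therefore have lower density at least $1/(2SM^2D)$.

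Class $b$ has $D_b$ agents, so it uses at least $1/(2SM^2)$ channels on average. The network needs at least $J/(2SM^2)$ channels. Since $S$ and $M$ depend only on $\lambda$, and $J$ grows exponentially in $n$, this proves 2). ∎

On a lossless network every interval design is offline, so Theorems 3 and 4 combine as follows.

**Corollary 1.** Let $K(n,\lambda)\in[1,\infty]$ be the least factor by which the number of lossless channels must be multiplied so that, under Assumption 1, safety at level $1$ always implies an interval design at level $\lambda$. For fixed $\lambda$, as $n\to\infty$,

$$K(n,\lambda)=O(n^2\log^2n)\ \text{ if }0<\lambda<\tfrac13,\qquad K(n,\lambda)\ge e^{\Omega(n)}\ \text{ if }\tfrac13<\lambda\le1.$$

The same bounds hold if arbitrary offline designs are allowed in place of interval designs.

## VI. Conclusions

For decoupled linear plants with symmetric convex constraints and local controllers, deadlines are necessary for safety as well as sufficient, up to factors that depend only on the plant order. Without additional channels, their worst-case cost in disturbance size is linear in the order. On lossless networks with polynomially many times more channels, any factor above three suffices, and no factor below three does.

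The networks in Theorem 4 have doubly exponentially many agents and widely separated time scales. The best overhead for networks of moderate size remains open. So do the case $\lambda=1/3$, the optimal power of $n$ in Theorem 3, and whether $K(n,\lambda)$ is finite for every $\lambda<1$.
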